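\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\para}[1]{\medskip\noindent\textbf{\emph{#1.}}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\Trop}{\mathsf{Trop}^+}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\dom}{\mathsf{dom}}
\newcommand{\hit}{\mathsf{hit}}
\newcommand{\cov}{\mathsf{cov}}
\newcommand{\tw}{\mathsf{tw}}
\newcommand{\entw}{\mathsf{entw}}
\newcommand{\subw}{\mathsf{subw}}
\newcommand{\Val}{\mathsf{Val}}
\newcommand{\Inv}{\mathsf{Inv}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}

\title{Smallest Groundings of Datalog over Semirings:\\
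Tight Bounds for Monadic Programs and the Spectrum of Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A grounding of a Datalog program on a database is a system of polynomial equations whose least fixpoint equals the program's answer under every annotation of the facts. Small groundings yield fast evaluation, but the smallest possible size has been known only in special cases. We study this size for programs with a nullary target. First, we turn existential pebble games into unconditional lower bounds on groundings. The bounds apply to sparse databases and to every nontrivial naturally-ordered continuous semiring, including the Boolean one. Second, we determine the worst-case size of the smallest Boolean grounding of \emph{every} monadic program, up to polylogarithmic factors, whenever it is superlinear. It is attained by a computable rewriting, and its exponents are given by the treewidth and the entropic width of the rewritten rules. Finally, we characterize the exponents of general programs. Over the Boolean and tropical semirings, a real $\alpha\ge 2$ is the optimal exponent in the domain size for some program if and only if it is the upper limit of a computable sequence of rationals. Linear chain programs already realize every such $\alpha\le 3$.
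\end{abstract}

\section{Introduction}

Datalog expresses recursive computations in graph processing and program analysis by a few declarative rules. When facts are annotated with elements of a semiring~\cite{GKT,POPS}, the same rules compute reachability, shortest paths, access levels or provenance. A fixed Boolean program runs in polynomial time, but the degree of the polynomial can be hard to read from its rules.

Zhao, Deep, Koutris, Roy and Tannen~\cite{ZDKRT} approach the degree through \emph{groundings}. They compile a program and a database into a system of polynomial equations, and solve it in near-linear time over finite-rank semirings and totally ordered absorptive semirings. What remains is to make the system small. For a database with $m$ facts and $n$ elements, and an idempotent semiring, they achieve size
\[
\widetilde O\big(n^{k-1}(m^{\subw}+n^{k\cdot\subw})\big),
\]
where $k$ is the IDB arity and $\subw$ is the submodular width of the rules. For monadic programs this is $\widetilde O(m^{\subw})$.

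Much less is known from below. The lower bound of~\cite{ZDKRT} concerns one family of non-recursive clique programs over the tropical semiring, and general lower bounds are left as an open problem. Fan, Koutris and Zhao~\cite{FKZ} determine the tropical circuit size of a single sum-product query. Three obstacles separate these results from Datalog at large. A grounding may be cyclic. Over the Boolean semiring it may reuse a fact at no cost. And a recursive program is an infinite union of queries with self-joins, so an expensive rule may turn out to be avoidable.

\para{Our Contribution} We ask: \emph{given a program, how large must an equivalent grounding be, however it is constructed?}

We first give a lower-bound method for arbitrary programs and semirings (Theorem~\ref{thm:lower}). A Duplicator strategy between two fixed finite instances, one accepted and one rejected, yields a lower bound on every blow-up of the accepted instance.

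For monadic programs over the Boolean semiring, the method is complete (Theorem~\ref{thm:monadic}). From the program we compute a finite set of $2$-connected patterns and an equivalent program built from them. Grounding its rules one at a time, with data-dependent tree decompositions, is worst-case optimal up to polylogarithmic factors, jointly in $m$ and $n$. This covers, in particular, all Boolean unions of conjunctive queries.

At arity two the picture changes (Theorem~\ref{thm:spectrum}). Over the Boolean and tropical semirings, the only restriction on a domain exponent $\alpha\ge2$ is the one imposed by exhaustive search: it must be the upper limit of a computable sequence. Exponents can be irrational and even uncomputable, already for linear chain programs. Hence no rational-valued width measure gives tight bounds for all programs, even after rewriting. Under the usual hypothesis on triangle detection, the construction also answers a question of Koutris and Deep~\cite{KD} on intermediate exponents for context-free reachability.

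\section{Preliminaries}

\subsection{Datalog}

Our programs have no constants, their rule bodies are nonempty, and each head variable occurs in the body. EDBs have positive arity, and the target is nullary. The \emph{arity} of a program is its largest IDB arity, and a program of arity at most $1$ is \emph{monadic}. A \emph{linear chain program} consists of the chain rules of a linear context-free grammar with start symbol $T$, together with a target rule $Q\leftarrow\bigoplus_{x,y}S_1(x)\otimes T(x,y)\otimes S_2(y)$ that selects the endpoints.

\para{Instances} An \emph{instance} $I$ is a finite set of EDB facts, and $\dom(I)$ is the set of its elements. A \emph{homomorphism} $I\to I'$ is a map on elements that sends facts to facts. A program $P$ \emph{accepts} $I$ if it derives its target on $I$, and \emph{rejects} $I$ otherwise. If $P$ accepts $I$ and $I\to I'$, then $P$ accepts $I'$. Unfolding the rules with fresh elements produces the \emph{expansions} of $P$. An instance is accepted exactly when some expansion maps into it.

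\para{Blocks} The \emph{Gaifman graph} of an instance joins two distinct elements if they occur in a common fact. Tree decompositions and treewidth $\tw$ refer to this graph. A \emph{block} is a nonempty instance in which every fact has at least two distinct elements, and whose Gaifman graph is connected and has no cut vertex. The \emph{blocks of} $I$ are its maximal subsets that are blocks. A fact of $I$ outside such a block contains at most one element of that block.

\subsection{Semirings and Groundings}

As in~\cite{ZDKRT}, semirings are commutative, naturally ordered and $\omega$-continuous. We also assume $\mathbf 0\neq\mathbf 1$. A \emph{dioid} satisfies $a\oplus a=a$, and an \emph{absorptive} semiring satisfies $\mathbf 1\oplus a=\mathbf 1$. The Boolean semiring $\BB$ and $\Trop=(\mathbb R_+\cup\{\infty\},\min,+)$ are absorptive.

\para{Groundings} A \emph{grounding} $G$ on $I$ is a finite system of polynomial equations with a designated output variable. Its coefficients are $\mathbf 0$, $\mathbf 1$ and symbols for the facts of $I$. Its size $|G|$ counts all occurrences of variables and coefficients. It is \emph{$\sigma$-equivalent} to $P$ if, for every annotation of $I$ in $\sigma$, its output at the least fixpoint equals the target of $P$. Thus $G$ may depend on $I$ in any way, but not on the annotation.

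Let $\gr_\sigma(P,I)$ be the least size of such a grounding. Let $\gr_\sigma(P;m,n)$ be its maximum over instances with at most $m$ facts and at most $n$ elements. The \emph{domain exponent} and the \emph{input exponent} of $P$ are
\[
\alpha_\sigma(P)=\limsup_{n\to\infty}\frac{\log\gr_\sigma(P;\infty,n)}{\log n},
\qquad
\mu_\sigma(P)=\limsup_{m\to\infty}\frac{\log\gr_\sigma(P;m,\infty)}{\log m}.
\]
Constants may depend on the program, and a tilde hides polylogarithmic factors.

\begin{lemma}\label{lem:transfer}
A $\sigma$-equivalent grounding is $\BB$-equivalent. The converse holds if $\sigma$ is a bounded distributive lattice.
\end{lemma}
\begin{proof}
Annotate facts by $\mathbf 0$ and $\mathbf 1$. Every value in the fixpoint iteration is then a finite sum of $\mathbf 1$'s, and by the natural order a nonempty such sum is nonzero. So the nonzero values follow the Boolean iteration, for both $G$ and $P$. In a distributive lattice, the annotations generate a finite sublattice. It embeds into a power of $\BB$, where iteration is coordinatewise.
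\end{proof}

\section{Framework and Main Results}

This section states our results, which are summarized in Table~\ref{tab:summary}.

\begin{table}[t]
\centering\small
\caption{Summary of results. A real is \emph{limsup-computable} if it is the upper limit of a computable sequence of rationals.}\label{tab:summary}
\medskip
\begin{tabular}{llll}\toprule
Semiring & Programs & Smallest grounding & Result\\\midrule
all & with a blind complex $\cS$ & $\widetilde\Omega(\hit(W,\cS))$ on $A[W]$ & Thm.~\ref{thm:lower}\\
$\BB$, distr.\ lattices & monadic, $\cH\ne\emptyset$ & $\widetilde\Theta(\max_{K\in\cH}\cov_K(m,n))$ & Thm.~\ref{thm:monadic}\\
absorptive & linear chain & any limsup-computable $\alpha\in[2,3]$ occurs & Thm.~\ref{thm:spectrum}\\
$\BB$, $\Trop$ & all & $\alpha\ge2$ occurs iff limsup-computable & Thm.~\ref{thm:spectrum}\\\bottomrule
\end{tabular}
\end{table}

\subsection{Lower Bounds}

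\para{Blind Complexes} A \emph{complex} on a finite set $V$ is a nonempty family $\cS$ of subsets of $V$ that is closed under taking subsets. An \emph{$\cS$-strategy} is a finite nonempty set $\cD$ of maps with domains in $\cS$ such that
\begin{enumerate}
\item every restriction of a member is a member, and
\item every member with domain $S$ extends to a member with domain $S'$ whenever $S\subseteq S'\in\cS$.
\end{enumerate}
Let $A$ be an instance and $V=\dom(A)$. The strategy goes \emph{from $A$ to} an instance $Z$ if each member sends the facts of $A$ inside its domain to facts of $Z$. We call $\cS$ \emph{blind} for $(P,A)$ if there is an $\cS$-strategy from $A$ to an instance that $P$ rejects. When $\cS$ consists of the sets of size at most $k$, these are the Duplicator strategies of the existential $k$-pebble game~\cite{KV}.

\para{Blow-ups} For an assignment $\tau\colon V\to[n]$, let $\tau(A)$ be the copy of $A$ in which each $v$ is renamed $(v,\tau(v))$. For $W\subseteq[n]^V$, put $A[W]=\bigcup_{\tau\in W}\tau(A)$. Let $\hit(W,\cS)$ be the least number of partial assignments, each with domain \emph{outside} $\cS$, such that every $\tau\in W$ extends one of them. This is the kind of quantity that measures the output of a disjunctive Datalog rule~\cite{PANDA}.

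\begin{theorem}\label{thm:lower}
Let $P$ accept $A$, let $\cS$ be blind for $(P,A)$, and let $a=|\dom(A)|$. There is $c>0$ such that for every semiring $\sigma$, every $n\ge2$ and every $W\subseteq[n]^{\dom(A)}$,
\[
\gr_\sigma(P,A[W])\ \ge\ c\cdot\hit(W,\cS)/\log^{2a}n .
\]
\end{theorem}

\subsection{Monadic Programs}

Let $K$ be a block and $W\subseteq[n]^{\dom(K)}$. A set $U$ of partial assignments \emph{covers} $W$ if for each $\tau\in W$ there is a tree decomposition of $K$ with $\tau|_S\in U$ for all its bags $S$. Let $\cov(K,W)$ be the least size of a cover. Let $\cov_K(m,n)$ be its maximum over all $W$ whose projection to the elements of each fact of $K$ has at most $m$ tuples.

The \emph{entropic width}~\cite{FKZ} of $K$ is
\[
\entw(K)=\sup_X\ \frac{\min_{\text{decompositions}}\ \max_{\text{bags }S}H(X_S)}{\max_{\varphi\in K}H(X_\varphi)} .
\]
Here $X$ ranges over nonconstant random assignments of finite support, $H$ is Shannon entropy, and $X_S$, $X_\varphi$ are projections. Entropy is a polymatroid, so $\entw(K)\le\subw(K)$.

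\begin{theorem}\label{thm:monadic}
From a monadic program $P$ one can compute a finite set $\cH$ of blocks and a monadic program $P^*$ that accepts the same instances, with the following properties. Let $\sigma$ be $\BB$ or any bounded distributive lattice. If $\cH=\emptyset$, then $\gr_\sigma(P;m,n)=O(\min\{m,n\})$. Otherwise
\[
\gr_\sigma(P;m,n)=\widetilde\Theta\Big(\max_{K\in\cH}\cov_K(m,n)\Big),\qquad
\alpha_\sigma(P)=1+\max_{K\in\cH}\tw(K),\qquad
\mu_\sigma(P)=\max_{K\in\cH}\entw(K).
\]
The same holds for $P^*$ over every dioid, and the lower bound holds for $P$ over every semiring. Groundings meeting the upper bound can be built in polynomial time.
\end{theorem}

\subsection{General Programs}

The limsup-computable reals include every computable real, as well as uncomputable ones such as halting probabilities.

\begin{theorem}\label{thm:spectrum}
Let $\sigma$ be $\BB$ or $\Trop$.
\begin{enumerate}
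\item A real $\alpha\ge2$ is the domain exponent over $\sigma$ of some program if and only if it is limsup-computable.
\item A real $\mu\ge1$ is the input exponent over $\sigma$ of some program if and only if it is limsup-computable.
\end{enumerate}
The programs we construct have the stated exponent over every absorptive semiring. For $\alpha\le3$ and for $\mu\le3/2$, they are linear chain programs.
\end{theorem}

\subsection{Applications}

Pebble games are the standard tool for proving that a query needs many variables in Datalog. By Theorem~\ref{thm:lower}, each such proof also bounds all groundings.

\begin{corollary}\label{cor:pebble}
If Duplicator wins the existential $k$-pebble game from an instance accepted by $P$ to one rejected by $P$, then $\gr_\sigma(P;\infty,n)=\widetilde\Omega(n^{k+1})$ over every semiring.
\end{corollary}
\begin{proof}
Take $W=[h]^V$ with $h=\lfloor n/|V|\rfloor$. A partial assignment on more than $k$ elements is extended by at most an $h^{-(k+1)}$ fraction of $W$.
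\end{proof}

\begin{example}
The diamond reachability program of~\cite{ZDKRT} is
\[
T(x_1)\leftarrow U(x_1)\oplus\bigoplus_{x_2,x_3,x_4}T(x_3)\otimes R_{32}(x_3,x_2)\otimes R_{21}(x_2,x_1)\otimes R_{34}(x_3,x_4)\otimes R_{41}(x_4,x_1).
\]
Add the target $Q\leftarrow\bigoplus_xT(x)\otimes O(x)$. Let $A$ be one diamond together with $U(x_3)$ and $O(x_1)$. Let $Z$ be its connected double cover, an $8$-cycle. The program rejects $Z$, and the partial sections of $Z\to A$ win the $2$-pebble game. The instance $A[[h]^4]$ has $O(h^2)$ facts and needs size $\widetilde\Omega(h^3)$. So the $\widetilde O(m^{3/2})$ grounding of~\cite{ZDKRT} is optimal over every dioid, up to polylogarithmic factors.
\end{example}

\begin{example}\label{ex:clique}
Let $P$ test for a $(k+1)$-clique with one relation per pair of variables, and let $A$ be its body. Let $Z$ interpret each relation as inequality on $[k]$. The injective maps into $[k]$ show that the complex of all proper subsets is blind. Hence $\gr_\sigma(P,A[W])=\widetilde\Omega(|W|)$ for every $W$.
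\end{example}

Koutris and Deep~\cite{KD} found only linear, quadratic and cubic running times for combinatorial algorithms for single-pair context-free reachability. They asked whether other exponents occur. Their hypothesis is that no combinatorial algorithm detects triangles in time $O(n^{3-\epsilon})$ for any $\epsilon>0$.

\begin{corollary}\label{cor:cfl}
For every computable $\alpha\in(2,3]$, some linear context-free language has a combinatorial single-pair reachability algorithm with running time $n^{\alpha+o(1)}$. Under the hypothesis above, it has none with running time $O(n^{\alpha-\epsilon})$ for any $\epsilon>0$.
\end{corollary}

\section{Grounding Lower Bounds}\label{sec:lower}

We use Razborov's approximation method~\cite{Razborov}, with random colourings as negative inputs~\cite{AB,dRV}. We define all approximators by one simultaneous closure, so cycles in the grounding cause no difficulty. The sunflowers consist of database elements, so sparsity of $W$ causes none either.

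\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $V=\dom(A)$, and let $\cD$ be an $\cS$-strategy from $A$ to a rejected instance $Z$. There is no homomorphism $A\to Z$, so $V\notin\cS$ and $\hit(W,\cS)\le n^a$. By Lemma~\ref{lem:transfer}, it suffices to consider a $\BB$-equivalent grounding $G$ with $|G|\le n^a$. Split its equations into $s=O(|G|)$ \emph{gates}. Each gate is a constant, a fact symbol, or the $\vee$ or $\wedge$ of two gates.

\smallskip
$(i)$ \emph{Colourings.} Let $\Gamma$ be a finite nonempty set containing all values taken by members of $\cD$, and put $\delta=|\Gamma|^{-a}$. Choose $f\colon V\times[n]\to\Gamma$ uniformly at random. Let $I_f$ consist of the facts of $A[W]$ that $f$ sends into $Z$. Then $I_f\to Z$, so $P$ rejects $I_f$.

A \emph{term} is a partial assignment $\rho\colon S\to[n]$ with $S\in\cS$. We identify it with its graph in $V\times[n]$. The colouring $f$ \emph{matches} $\rho$ if the map $v\mapsto f(v,\rho(v))$ belongs to $\cD$. In that case $f$ matches every restriction of $\rho$. By the extension property, each term is matched with probability at least $\delta$.

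A \emph{sunflower} consists of $r$ distinct terms with a common domain, all of whose pairwise intersections equal one term $\rho$, the \emph{core}. It \emph{fails} if $f$ matches the core but none of the $r$ terms. Condition on values of $f$ on $\rho$ for which $\rho$ is matched. The $r$ terms are then matched independently, each with probability at least $\delta$, again by the extension property. So a sunflower fails with probability at most $(1-\delta)^r$. Fix $r\ge2$ with $r=O(\log n)$ and
\begin{equation}\label{eq:r}
s\,(n+1)^a(1-\delta)^r<\delta .
\end{equation}

\smallskip
$(ii)$ \emph{Closure.} Give each gate $x$ a set $F_x$ of terms, initially empty. Add terms one at a time, for as long as possible, by the following rules.
\begin{enumerate}
\item If $x=\mathbf 1$, add the empty term. If $x$ is a fact whose elements form a term, add that term.
\item If $x=y\vee z$, add a term of $F_y\cup F_z$. If $x=y\wedge z$, add a term of $F_y\cap F_z$.
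\item Add a term that extends a term of $F_x$.
\item Add the core of a sunflower contained in $F_x$.
\end{enumerate}
There are at most $s(n+1)^a$ additions. Call $f$ \emph{good} if no sunflower used in an addition fails. By~\eqref{eq:r}, $f$ is good with probability greater than $1-\delta$.

Suppose $f$ is good and matches a term of $F_x$. Then $x$ is true at the least fixpoint on $I_f$. This follows by induction on the additions. Rule~1 is sound because members of $\cD$ preserve facts, rule~2 by the equation of $x$, rule~3 by closure under restriction, and rule~4 by goodness. If the output gate had a term, some good $f$ would match it, and $G$ would accept $I_f$. Hence $F_{\mathrm{out}}=\emptyset$.

The minimal terms of $F_x$ contain no sunflower, since its core would be a smaller term of $F_x$. The sunflower lemma~\cite{ER}, applied to each domain, bounds their number by $L=2^a a!\,r^a$.

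\smallskip
$(iii)$ \emph{Hitting.} Consider the following partial assignments: the set of elements of each fact gate, and, for each gate $y\wedge z$, the union of any two compatible minimal terms of $F_y$ and $F_z$. Let $U$ consist of those whose domain is not in $\cS$. Then $|U|\le sL^2=O(|G|\log^{2a}n)$.

Suppose some $\tau\in W$ extends no member of $U$. Run the fixpoint iteration with exactly the facts of $\tau(A)$ true. We claim that every gate $x$ that becomes true has a term $\rho\subseteq\tau$ in $F_x$. This is clear for $\mathbf 1$ and for $\vee$-gates. The elements of a true fact form a restriction of $\tau$ that is not in $U$, and so they form a term. For $x=y\wedge z$, take minimal terms $\rho',\rho''\subseteq\tau$ of $F_y$ and $F_z$. Their union is not in $U$, so it is a term. It lies in $F_y\cap F_z$ by rule~3, and in $F_x$ by rule~2.

Since $\tau(A)$ is isomorphic to $A$, the output becomes true. This contradicts $F_{\mathrm{out}}=\emptyset$. Therefore $\hit(W,\cS)\le|U|$.
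\end{proof}

\section{Grounding of Monadic Datalog}\label{sec:monadic}

For a conjunctive query, the unavoidable part is its core. For a recursive program there need not be a homomorphism-minimal accepted instance below a given one. In undirected reachability, for example, ever longer zigzag paths map onto an edge. We therefore minimize the set of blocks that witnesses may use, and show that every surviving block is unavoidable.

\subsection{Rewriting}

Fix a monadic program $P$ with at most $b$ variables per rule. Let $\cH$ be a set of blocks with at most $b$ elements, taken up to isomorphism. An \emph{$\cH$-instance} is an instance all of whose blocks lie in $\cH$. We call $\cH$ \emph{sufficient} if every accepted instance receives a homomorphism from an accepted $\cH$-instance.

In an expansion, each rule application shares at most one element with its parent. So each block of an expansion lies within one application, and the set of all blocks with at most $b$ elements is sufficient.

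\begin{lemma}\label{lem:rewrite}
One can compute a monadic program $P_\cH$ that accepts $I$ exactly when some $\cH$-instance accepted by $P$ maps into $I$. Each of its rule bodies has at most one variable, or is a block of $\cH$ together with unary IDB atoms. It is decidable whether $\cH$ is sufficient.
\end{lemma}
\begin{proof}
Acceptance by $P$ is defined by a monadic second-order sentence, of some quantifier rank $q$. The \emph{type} of an instance, with or without a distinguished element, is its theory of rank $q$. There are finitely many types, and the type of a given instance is computable.

By the block--cut tree, the connected pointed $\cH$-instances are exactly those generated as follows:
\begin{enumerate}
\item take a single fact $R(x,\dots,x)$;
\item glue two pointed instances at their points;
\item take $K\in\cH$, make one element the point, and glue pointed instances onto some of the other elements.
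\end{enumerate}
Forgetting points and taking disjoint unions gives all nonempty $\cH$-instances. For each operation, the type of the result depends only on the types of the arguments (the composition theorem; see~\cite{Makowsky}). We can thus compute all reachable types by closing a set of representatives under the operations.

Introduce a unary IDB for each pointed type, a nullary IDB for each unpointed type, and one rule for each operation on types. For instance, operation~3 gives a rule $X_t(x_0)\leftarrow K(x_0,\dots,x_r)\wedge\bigwedge_iX_{t_i}(x_i)$. Derive the target from the accepted types. By induction, $X_t(c)$ is derived on $I$ exactly when a connected pointed $\cH$-instance of type $t$ maps into $I$ with its point sent to $c$. This gives the first two claims.

Finally, $\cH$ is sufficient exactly when $P$ is contained in $P_\cH$, and containment of monadic programs is decidable~\cite{CGKV}.
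\end{proof}

Let $c_i$ count the members of $\cH$ with $i$ elements. From now on, $\cH$ is a sufficient set for which $(c_b,c_{b-1},\dots,c_2)$ is lexicographically least, and $P^*=P_\cH$. Both are computable by Lemma~\ref{lem:rewrite}.

A homomorphism $p\colon B\to A$ \emph{lifts} a block $K$ of $A$ if there is a homomorphism $s\colon K\to B$ with $p\circ s$ the identity on $\dom(K)$.

\begin{lemma}\label{lem:essential}
For each $K\in\cH$, there are an instance $A_0$ having $K$ as one of its blocks, an accepted instance $A$, and a homomorphism $q\colon A\to A_0$ with the following property. For every accepted $B$ and every homomorphism $p\colon B\to A$, the composite $q\circ p$ lifts $K$.
\end{lemma}
\begin{proof}
Obtain $\cH'$ from $\cH$ by removing $K$ and adding all blocks with fewer elements than $K$. By minimality, $\cH'$ is not sufficient. So some accepted $A_0$ receives no homomorphism from an accepted $\cH'$-instance. Since $\cH$ is sufficient, we may take $A_0$ to be an $\cH$-instance.

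We first show that every $p\colon B\to A_0$ with $B$ accepted lifts some block isomorphic to $K$. After precomposing with a homomorphism, we may assume that $B$ is an accepted $\cH$-instance. Suppose $p$ lifts no such block. Treat the blocks $K_0\cong K$ of $B$ one at a time.
\begin{itemize}
\item If $p$ is not injective on $K_0$, identify two elements of $K_0$ that have the same image. This replaces $K_0$ by blocks with fewer elements, and possibly one-element facts.
\item If $p$ is injective on $K_0$, then $p(K_0)$ lies in a block $K_1\in\cH$ of $A_0$. We have $K_1\not\cong K$, since otherwise $p$ would map $K_0$ isomorphically onto $K_1$ and so lift it. Extend $K_0$ to a copy of $K_1$ by adding facts and fresh elements.
\end{itemize}
Each piece of $B$ attached to $K_0$ meets it in a single element, both before and after the change. Hence the other blocks stay the same up to isomorphism. Each change preserves acceptance and the existence of the map to $A_0$. We end with an accepted $\cH'$-instance that maps into $A_0$, a contradiction.

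For accepted $B$ and $p\colon B\to A_0$, let $\Lambda(p)$ be the nonempty set of blocks isomorphic to $K$ that $p$ lifts. Choose an accepted $A$ and $q\colon A\to A_0$ with $\Lambda(q)$ minimal under inclusion. For accepted $B$ and $p\colon B\to A$, we have $\Lambda(q\circ p)\subseteq\Lambda(q)$, so the two sets are equal. Identify $K$ with any member of $\Lambda(q)$.
\end{proof}

\subsection{Matching Bounds}

Call a complex on $\dom(K)$ \emph{deficient} if no tree decomposition of $K$ has all its bags in the complex.

\begin{lemma}\label{lem:hitcov}
$\cov(K,W)=\Theta(\max_\cS\hit(W,\cS))$, where $\cS$ ranges over the deficient complexes. A cover of this size can be found in time polynomial in $|W|$.
\end{lemma}
\begin{proof}
Every decomposition has a bag outside a deficient $\cS$, so $\hit(W,\cS)\le\cov(K,W)$.

Conversely, let $a=|\dom(K)|$ and assume $W\neq\emptyset$. For each deficient $\cS$, build $U_\cS$ greedily: while some $\tau\in W$ is not hit, add all its restrictions to sets outside $\cS$. No two chosen assignments agree on a set outside $\cS$. Hence $|U_\cS|\le2^a\hit(W,\cS)$. Let $U$ be the closure of $\bigcup_\cS U_\cS$ under restriction. For $\tau\in W$, consider the complex $\cS_\tau=\{S:\tau|_S\in U\}$. If it were deficient, $U_{\cS_\tau}\subseteq U$ would contain a restriction of $\tau$ to a set outside $\cS_\tau$, which is absurd. So $U$ is a cover.
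\end{proof}

The next lemma is a form of the theorem of Greco and Scarcello relating tree projections to local consistency~\cite{GS}. The lemma after it is, in substance, the entropic bound of~\cite{PANDA,FKZ}. Appendix~\ref{app:monadic} gives direct proofs of both.

\begin{lemma}\label{lem:strategy}
If $\cS$ is deficient for a block $K$, there is an $\cS$-strategy $\cD$ such that no map on $\dom(K)$ restricts to a member of $\cD$ on every edge of the Gaifman graph.
\end{lemma}

\begin{lemma}\label{lem:widths}
$\cov_K(\infty,n)=\Theta(n^{\tw(K)+1})$ and $\cov_K(m,\infty)=m^{\entw(K)\pm o(1)}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:monadic}]
$(i)$ \emph{Upper bound.} We ground $P^*$ over a dioid, on an instance $I$ with at most $m$ facts and $n$ elements. The rules with at most one variable cost $O(\min\{m,n\})$. The set of constant assignments shows that $\cov_K(m,n)\ge\min\{m,n\}$ for every block $K$.

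Consider a rule with block $K$ and head $X(x_0)$. Let $W$ be the set of homomorphisms $K\to I$, and let $U$ be the cover from Lemma~\ref{lem:hitcov}. Then $|U|=O(\cov_K(m,n))$, and every member of $U$ is a restriction of a member of $W$. It suffices to use the finitely many decompositions in which no bag contains another. Root each one at a bag containing $x_0$, and assign each body atom to one bag containing its variables.

For a non-root node $t$, use fresh variables $Y_t(\cdot)$, indexed by assignments to the intersection of its bag with its parent's bag. For each node $t$ and each $\rho\in U$ whose domain is its bag, form one monomial. It is the product of the atoms assigned to $t$ and the variables of the children of $t$, all instantiated by $\rho$. Add it to the equation of the corresponding $Y_t(\cdot)$, or of $X(\rho(x_0))$ if $t$ is the root. Empty sums are $\mathbf 0$.

The total size is $O(|U|)$. Eliminating the variables $Y_t$ gives a sum of instances of the rule, in which every $\tau\in W$ occurs at least once and nothing else occurs. By idempotence, the grounding is equivalent to $P^*$. Over $\BB$ it is also equivalent to $P$, and Lemma~\ref{lem:transfer} extends this to distributive lattices.

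\smallskip
$(ii)$ \emph{A blind complex.} Fix $K\in\cH$ and a deficient $\cS$. Take $q\colon A\to A_0$ from Lemma~\ref{lem:essential} and $\cD$ from Lemma~\ref{lem:strategy}. For $S\subseteq\dom(A)$, write $\bar S=q(S)\cap\dom(K)$, and let $\cS'=\{S:\bar S\in\cS\}$. For $S\in\cS'$ and $\kappa\in\cD$ with domain $\bar S$, define a map on $S$ by
\[
\kappa_S(u)=\begin{cases}(u,\kappa(q(u)))&\text{if }q(u)\in\dom(K),\\(u,\ast)&\text{otherwise.}\end{cases}
\]
Let $Z$ consist of all images $\kappa_S(\varphi)$ of facts $\varphi\in A$ inside $S$. The maps $\kappa_S$ form an $\cS'$-strategy from $A$ to $Z$, and the first projection is a homomorphism $p\colon Z\to A$.

If $Z$ were accepted, $q\circ p$ would lift $K$ through some $s\colon K\to Z$. Every edge of the Gaifman graph of $K$ lies in a fact, which $s$ sends into $Z$. So the second coordinate of $s$ would restrict to a member of $\cD$ on every edge. This contradicts Lemma~\ref{lem:strategy}. Hence $\cS'$ is blind for $(P,A)$.

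\smallskip
$(iii)$ \emph{The hard instance.} Let $W$ attain $\cov_K(m,n)$. Each coordinate takes at most $m$ values, so after renaming we may assume $n\le m$. For $\tau\in W$, let $\tau'(u)=\tau(q(u))$ if $q(u)\in\dom(K)$, and $\tau'(u)=1$ otherwise. Let $W'=\{\tau':\tau\in W\}$. Two assignments $\tau_1',\tau_2'$ agree on $S$ exactly when $\tau_1,\tau_2$ agree on $\bar S$. Therefore $\hit(W',\cS')\ge\hit(W,\cS)$.

For a fact $\varphi\in A$, the fact $q(\varphi)$ either belongs to $K$ or contains at most one element of $K$. In both cases $\varphi$ has at most $m$ images in $A[W']$. So $A[W']$ has at most $cm$ facts and $cn$ elements, for a constant integer $c$. Apply Theorem~\ref{thm:lower} for each deficient $\cS$, and then Lemma~\ref{lem:hitcov}. Over every semiring,
\[
\gr_\sigma(P;cm,cn)=\widetilde\Omega(\cov_K(m,n)).
\]
The argument uses only the class of accepted instances, so it applies to $P^*$ as well.

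To remove $c$, note that $\cov_K(cm,cn)=O(\cov_K(m,n))$ for every constant $c$. Indeed, split each coordinate range and each fact projection into $c$ parts, and cover the resulting $O(1)$ pieces separately. The exponents now follow from Lemma~\ref{lem:widths}.
\end{proof}

\section{Grounding of General Datalog}\label{sec:general}

The idea behind Theorem~\ref{thm:spectrum} is to simulate a variable with only $n^\beta$ values. Its values are certain \emph{valid} words, spelled by walks in the database. A walk that spells a very long word must repeat an element, and then it is absorbed by a shorter walk with an invalid label. As valid words we take computation histories, whose complement is context-free by a classical argument of Hartmanis~\cite{Hartmanis}.

\begin{lemma}\label{lem:valid}
For every limsup-computable $\beta\in[0,1]$, there is an infinite language $\Val\subseteq\Sigma^*$, with complement $\Inv$, that has the following properties. Let $J(\ell)$ count the valid words of length at most $\ell$.
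\begin{enumerate}
\item The valid words are prefixes of one infinite word, and $\limsup_\ell\log J(\ell)/\log\ell=\beta$. If $\beta$ is computable, this can be made a limit.
\item Each valid $w$ has a suffix $\mathsf{end}(w)$ of length polylogarithmic in $|w|$ that is a suffix of no other valid word.
\item $\Inv$ is a linear context-free language.
\item For each $N$, some nondeterministic finite automaton of size polylogarithmic in $N$ accepts a language $\Inv_N\subseteq\Inv$ containing all invalid words of length at most $N$.
\end{enumerate}
The automaton, the first $N$ letters of the infinite word, and its valid prefixes of length at most $N$ (given by their lengths and suffixes) can be computed in time $\widetilde O(N)$.
\end{lemma}

The proof is in Appendix~\ref{app:general}.

\para{The Program} Fix $k\ge2$. For each $i\in[k]$, take a unary EDB $S_i$ and binary EDBs $F_i$ and $E_{i,c}$ for $c\in\Sigma$. For $i<j$, take a binary EDB $R_{ij}$. An \emph{$i$-walk} to $u$, with label $c_1\cdots c_\ell$ and length $\ell$, is a sequence of facts
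\[
S_i(z_0),\ E_{i,c_1}(z_0,z_1),\ \dots,\ E_{i,c_\ell}(z_{\ell-1},z_\ell),\ F_i(z_\ell,u).
\]
Its weight is the product of their annotations. Let $[L]_i(u)$ be the sum of the weights of all $i$-walks to $u$ with label in $L$. Define
\[
\langle L_1,\dots,L_k\rangle=\bigoplus_{u_1,\dots,u_k}\ \bigotimes_{i<j}R_{ij}(u_i,u_j)\otimes\bigotimes_i[L_i]_i(u_i).
\]
Let $\mathsf{Some}(L)$ be the sum of the $k$ expressions $\langle\Sigma^*,\dots,L,\dots,\Sigma^*\rangle$, one for each position of $L$. Over any dioid, the program $P_{k,\beta}$ computes
\begin{equation}\label{eq:target}
Q=\mathsf{Some}(\Inv)\ \oplus\bigoplus_{w\in\Sigma^*}\langle\{w\},\dots,\{w\}\rangle .
\end{equation}
It computes the first summand with the chain rules of a grammar for $\Inv$. For the second, it uses the same-generation rule
\[
T(\mathbf x)\leftarrow\bigotimes_iS_i(x_i)\ \oplus\ \bigoplus_{c\in\Sigma}\bigoplus_{\mathbf y}T(\mathbf y)\otimes\bigotimes_iE_{i,c}(y_i,x_i)
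\]
and joins $T$ with the $F_i$ and $R_{ij}$.

For $k=2$, reverse the relations $F_2$ and $E_{2,c}$. Then~\eqref{eq:target} sums over paths from $S_1$ to $S_2$ labelled $w_1\,F_1R_{12}F_2\,w_2^{\mathrm{rev}}$, where $w_1=w_2$ or one of them is invalid. These labels form a union of three linear languages. So $P_{2,\beta}$ can be taken to be a linear chain program.

\begin{proposition}\label{prop:upper}
Over every absorptive semiring,
\[
\gr_\sigma(P_{k,\beta};m,n)=\widetilde O\big((1+J(3n))\cdot\min\{n^k,m^{k/2}\}\big).
\]
\end{proposition}
\begin{proof}
We may assume that $n$ is so large that $|\mathsf{end}(w)|\le|w|/2$ for all valid $w$ with $|w|>2n$. We claim that every walk of length greater than $3n$ can be reduced, by deleting closed subwalks, to a walk of length at most $3n$ with an invalid label.

Among $z_0,\dots,z_n$, two elements coincide. Delete the subwalk between them. The new label $w$ has length greater than $2n$. If $w$ is valid, again delete a closed subwalk within the first $n$ steps. The resulting label is shorter than $w$ but still ends with $\mathsf{end}(w)$, so it is invalid. In either case we have a shorter walk with an invalid label. Repeating while the length exceeds $3n$ proves the claim.

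Let $L_w=\Sigma^*\mathsf{end}(w)$. We show that
\begin{equation}\label{eq:short}
Q=\mathsf{Some}(\Inv_{3n})\ \oplus\bigoplus_{w\in\Val,\ |w|\le3n}\langle L_w,\dots,L_w\rangle .
\end{equation}
Both~\eqref{eq:target} and~\eqref{eq:short} are sums over $k$-tuples of walks, and multiplicities do not matter. Labels in $L_w$ are either all equal to $w$ or include an invalid word. So every tuple of~\eqref{eq:short} occurs in~\eqref{eq:target}.

Conversely, take a tuple of~\eqref{eq:target}. If all its walks have length at most $3n$, then either some label lies in $\Inv_{3n}$ or all labels are the same valid word. So the tuple occurs in~\eqref{eq:short}. Otherwise, shorten a long walk by the claim. The new tuple occurs in $\mathsf{Some}(\Inv_{3n})$. Its monomial divides the old monomial, and hence absorbs it. This proves~\eqref{eq:short}.

Every language in~\eqref{eq:short} has an automaton of polylogarithmic size. The product of such an automaton with the instance gives equations of size $\widetilde O(|I|)$ for all the values $[L]_i(u)$. Each bracket then needs one monomial per $k$-clique of the relations $R_{ij}$. There are at most $n^k$ cliques, and at most $m^{k/2}$ by the AGM bound~\cite{AGM}. Finally, $|I|=O(\min\{n^2,m\})$, and there are $k+J(3n)$ brackets.
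\end{proof}

\begin{proposition}\label{prop:lower}
Let $1\le j\le J(\ell)$ and $1\le h\le\ell$. Some instance with $O(\ell)$ elements and $O(\ell+jh+h^2)$ facts requires groundings of $P_{k,\beta}$ of size $jh^k/\log^{O(1)}\ell$, over every semiring.
\end{proposition}
\begin{proof}
Let $w_1,\dots,w_j$ be the $j$ shortest valid words, in increasing length. They are all prefixes of $w_j$. For each $i$, build an $E_{i,\cdot}$-path spelling $w_j$, put its first node in $S_i$, and add a set $V_i$ of $h$ new elements. Join the node reached by each $w_t$ to all of $V_i$ by $F_i$-facts. Between every two of the sets $V_i$, include all facts of the corresponding relation $R$.

Take an equivalent grounding, read it over $\BB$, and replace the $S$-facts and $E$-facts by $\mathbf 1$. Every walk has one of the valid labels $w_t$. So the result tests whether some $t\in[j]$ and some $u_i\in V_i$ form a $(k+1)$-clique, where the $F_i$-facts serve as the edges at $t$. It is therefore a grounding for Example~\ref{ex:clique} with $W=[j]\times[h]^k$.
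\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
Let $\sigma$ be absorptive. Proposition~\ref{prop:upper} gives $\alpha_\sigma(P_{k,\beta})\le k+\beta$. An instance with $m$ facts has at most $2m$ elements, so it also gives $\mu_\sigma(P_{k,\beta})\le k/2+\beta$.

Proposition~\ref{prop:lower} with $h=\ell$ and $j=J(\ell)$ shows that the first bound is an equality. With $h=\lfloor\sqrt\ell\rfloor$ and $j=\min\{J(\ell),h\}$, the instance has $O(\ell)$ facts, so the second bound is an equality when $\beta\le1/2$. Every $\alpha\ge2$ has the form $k+\beta$ with $k\ge2$ and $\beta\in[0,1]$. Every $\mu\ge1$ has the form $k/2+\beta$ with $k\ge2$ and $\beta\in[0,1/2]$. We can take $k=2$ when $\alpha\le3$ or $\mu\le3/2$.

For the converse, let $\sigma$ be $\BB$ or $\Trop$. Over an absorptive semiring, a system with $s$ variables converges within $s$ iterations, because a derivation that repeats a variable along a branch is absorbed by a smaller one. Hence equivalence with the naive grounding is decidable: by enumeration over $\BB$, and by linear real arithmetic over $\Trop$. Up to renaming, there are finitely many instances and groundings of each size. So $\gr_\sigma(P;\infty,n)$ and $\gr_\sigma(P;m,\infty)$ are computable functions, and both exponents are limsup-computable.
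\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:cfl}]
Take $P_{2,\beta}$ with $\beta=\alpha-2>0$, so that $J(n)=n^{\beta+o(1)}$. The grounding of Proposition~\ref{prop:upper} can be written down in time $n^{\alpha+o(1)}$. Unit propagation evaluates it in time linear in its size.

For the lower bound, take a tripartite graph with parts of size $n$, and split one part into groups of size $J(n)$. Detecting a triangle through one group is a reachability query on a subinstance of the one in Proposition~\ref{prop:lower}, with $O(n)$ nodes. An $O(n^{\alpha-\epsilon})$ algorithm would thus detect triangles in time $n^{1-\beta+o(1)}(n^2+n^{\alpha-\epsilon})$, which is polynomially below $n^3$.
\end{proof}

\section{Related Work}

\para{Groundings and Provenance Circuits} The model and the question come from Zhao et al.~\cite{ZDKRT}. The closest lower bound is that of Fan, Koutris and Zhao~\cite{FKZ}, who show that entropic width governs the size of tropical circuits for a sum-product query. Theorem~\ref{thm:monadic} obtains this width for Boolean, cyclic computation, and identifies the patterns to which it applies in a recursive program with self-joins. Grounding one rule through several decompositions follows~\cite{PANDA,FKZ,ZDKRT}. Fan, Koutris and Roy~\cite{FKR} study circuit depth and formula size for Datalog. The number of fixpoint iterations is studied in~\cite{POPS,Frisk}.

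\para{Monotone Complexity} Section~\ref{sec:lower} builds on Razborov~\cite{Razborov} and Alon and Boppana~\cite{AB}. Cavalar and Oliveira~\cite{CO} explain, following Nakayama and Maruoka, why arguments of this kind apply to cyclic circuits, and they derive a near-cubic bound for triangles. Corollary~\ref{cor:pebble} is close to the lifting theorems that turn resolution width into monotone circuit size~\cite{GGKS}, and especially to the sunflower proof of de Rezende and Vinyals~\cite{dRV}. Theorem~\ref{thm:lower} allows an arbitrary complex and an arbitrary set of assignments, which is what tight bounds in $m$ require.

\para{Exponents of Reachability Problems} Koutris and Deep~\cite{KD} prove a conditional dichotomy for combinatorial algorithms for all-pairs context-free reachability. Corollary~\ref{cor:cfl} shows that, under the same hypothesis, the single-pair problem has infinitely many exponents. Balasubramanian and Majumdar~\cite{BM} prove an unconditional lower bound for pushdown reachability on multitape Turing machines, a different model from ours. Describing a set of growth rates by a computability condition has a precedent in the work of Hochman and Meyerovitch on tilings~\cite{HM}.

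\section{Conclusion}

We gave a general method for grounding lower bounds, showed that it is tight for monadic programs over the Boolean semiring, and characterized the domain exponents $\alpha\ge2$ and input exponents $\mu\ge1$ of general programs over $\BB$ and $\Trop$. Our unconditional bounds concern the size of groundings, not the running time of arbitrary algorithms. It remains to classify monadic programs over $\Trop$, where our rewriting need not preserve values. Since the programs of Section~\ref{sec:general} encode Turing machines, it also remains to find natural classes of higher arity, such as frontier-guarded programs, whose exponents are still given by widths.

\appendix

\section{Missing Details from Section~\ref{sec:monadic}}\label{app:monadic}

\begin{proof}[Proof of Lemma~\ref{lem:strategy}]
We combine truncated histories, as in Rosati's finite chase~\cite{Rosati}, with the bounded time-stamps of Israeli and Li~\cite{IL}. Let $V=\dom(K)$, $a=|V|\ge2$ and $M=a+2$.

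\smallskip
$(i)$ \emph{Stamps.} For distinct $x,y\in\mathbb Z_M^a$, write $x\succ y$ if $x_i=y_i+1$ at the first coordinate $i$ where they differ. There is no $\succ$-cycle of length at most $a$. Indeed, at the first coordinate that is not constant along the cycle, each step subtracts $0$ or $1$. The total lies between $1$ and $a$, so it is nonzero modulo $M$.

Next, any set of at most $d$ pairwise comparable stamps in $\mathbb Z_M^d$ has a stamp above all its members. This is clear for the empty set. Otherwise, since $M\ge4$, the first coordinates take one value $c$, or two values $c$ and $c+1$. Start the new stamp with $c+1$. In the second case, continue by induction on $d$ with the at most $d-1$ stamps that start with $c+1$.

\smallskip
$(ii)$ \emph{The strategy.} A \emph{position} is a set of tokens on distinct elements of $V$, such that the occupied set lies in $\cS$. A \emph{play} starts from the empty position. Each move removes a token or adds a fresh one. A fresh token gets a stamp above the stamps of all tokens present, which is possible by~$(i)$. Those tokens are its \emph{parents}. Removed tokens never return. So, of two tokens in a common position, the older is a parent of the younger, and the younger has the higher stamp.

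The \emph{$0$-name} of a token is its element together with its stamp. Its \emph{$(d+1)$-name} is its $0$-name together with the set of $d$-names of its parents. There are finitely many $d$-names for each $d$, and the $(d+1)$-name determines the $d$-name. Each position of each play defines a map from the occupied elements to the $a$-names of their tokens. These maps form an $\cS$-strategy $\cD$.

\smallskip
$(iii)$ \emph{No global map.} Suppose a map $z$ on $V$ restricts to a member of $\cD$ on every edge. Call a pair $\{u,v\}$ \emph{$d$-witnessed} if some position has tokens on $u$ and $v$ whose $d$-names are those determined by $z(u)$ and $z(v)$. Every edge is $a$-witnessed. By~$(i)$, we can order $V$ so that $v$ precedes $u$ whenever the stamp of $z(v)$ is above that of $z(u)$.

Eliminate the vertices in this order, each time turning the remaining neighbours into a clique. We show that after $i$ eliminations all edges are $(a-i)$-witnessed, and that the closed neighbourhood of each vertex at its elimination lies in $\cS$.

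Let $v$ be next, let $d=a-i\ge1$, and fix a token $e$ with $a$-name $z(v)$. Let $u$ be a remaining neighbour of $v$. In a position witnessing $\{u,v\}$, the token on $v$ is the younger one, by the choice of order. It has the same $d$-name as $e$. Hence $e$ has a parent on $u$ whose $(d-1)$-name is the one determined by $z(u)$. This holds for all remaining neighbours at once. So the position in which $e$ was created occupies $v$ and all of them, and it $(d-1)$-witnesses every pair of them. The old edges remain $(d-1)$-witnessed.

The closed neighbourhoods in an elimination order are the bags of a tree decomposition. All of them lie in $\cS$, which contradicts deficiency.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:widths}]
One decomposition of minimum width gives a cover of size $O(n^{\tw(K)+1})$. Every decomposition has a bag of size at least $\tw(K)+1$, so the set of all assignments gives the matching lower bound.

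For the upper bound in $m$, let $W$ be nonempty with fact projections of size at most $m$. Then $|W|\le m^{O(1)}$. Write $W_S$ for the projection of $W$ to $S$. The \emph{$S$-degree} of $\tau$ is the number of members of $W$ that agree with $\tau$ on $S$. Group the assignments by their degrees on all sets $S$, rounded down to powers of two. There are at most $\Lambda=\log^{O(1)}m$ groups. Let $W'$ be the largest, with rounded degrees $d_S$, and let $X$ be uniform on $W'$. Then
\[
|W'_S|\le|W|/d_S
\qquad\text{and}\qquad
H(X_S)\ge\log_2\big(|W'|/(2d_S)\big).
\]
Hence $|W'_S|\le2\Lambda\cdot2^{H(X_S)}$. Since $H(X_\varphi)\le\log_2m$ for all $\varphi\in K$, some decomposition has $H(X_S)\le\entw(K)\log_2m$ on all its bags. So $W'$ has a cover of size $O(\Lambda m^{\entw(K)})$. Remove $W'$ and repeat. After $O(\Lambda\log m)$ rounds nothing is left.

For the lower bound, take any $X$ in the definition of $\entw$. By continuity, assume that its probabilities are rational. Let $h$ and $h_0$ be the numerator and denominator of its ratio. For a multiple $t$ of the common denominator of the probabilities, let $W$ consist of all sequences of $t$ outcomes whose empirical distribution is that of $X$. View such a sequence as assigning to each element its $t$ values. Then $|W_S|=2^{tH(X_S)\pm O(\log t)}$.

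Permutations of the $t$ positions act transitively on $W$. So a partial assignment on $S$ is extended by at most a $1/|W_S|$ fraction of $W$. Every decomposition has a bag with $H(X_S)\ge h$. Hence $\cov(K,W)\ge2^{th-O(\log t)}$, while all fact projections have size at most $2^{th_0+O(\log t)}$. Let $t$ grow, and take the supremum over $X$.
\end{proof}

\section{Missing Details from Section~\ref{sec:general}}\label{app:general}

\begin{proof}[Proof of Lemma~\ref{lem:valid}]
Fix an algorithm that prints a sequence of rationals in $[0,1]$ with upper limit $\beta$. If $\beta$ is computable, let the sequence converge. Let $\gamma_r$ be the last value printed within $r$ steps, or $0$ if there is none. Every printed value occurs in this sequence for a finite nonempty stretch, so $\limsup_r\gamma_r=\beta$.

Take a deterministic Turing machine with one semi-infinite tape that works in phases $r=1,2,\dots$. In phase $r$ it computes $\gamma_r$, enters a special \emph{signal} state $2^{\lfloor\gamma_rr\rfloor}$ times, and counts to $2^r$. The phase takes between $2^r$ and $2^rr^{O(1)}$ steps and uses $r^{O(1)}$ cells. Let $C_t$ be the configuration after $t$ steps, written as the string of visited cells with the state marked at the head. Its length is polylogarithmic in $t$. The $C_t$ are distinct, since the space used is unbounded. Define
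\[
\Val=\{\#C_0\#C_1\#\cdots\#C_t\#\ :\ C_t\text{ is in the signal state}\}.
\]

The history through phase $r$ has length $2^{r+O(\log r)}$ and contains $\sum_{i\le r}2^{\lfloor\gamma_ii\rfloor}$ signals. This gives~(1). The suffix $\#C_t\#$ gives~(2).

For~(3) and~(4), pad strings on both sides with a symbol $\bot$ for unvisited cells. For $i\ge1$, symbol $i$ of $C_{t+1}$ is a fixed function $\lambda$ of symbols $i-1,i,i+1$ of $C_t$. Two adjacent $\#$-delimited segments $u,v$ of a word have a \emph{defect} if $v_i\ne\lambda(u_{i-1},u_i,u_{i+1})$ for some $1\le i\le|u|+2$. If $u=C_t$, they have a defect exactly when $v\neq C_{t+1}$.

Consider the regular condition that a word begins with $\#C_0\#$, ends with $\#$, and has the signal state in its last segment. A word is invalid exactly when it violates this condition or contains a defect. A nondeterministic automaton with one counter finds a defect as follows. It guesses $u$ and $i$, counts up to $i$ in $u$, remembers three symbols, and counts down in $v$. The counter changes direction only once, so $\Inv$ is linear~\cite{GSp}.

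Now take an invalid word of length at most $N$ that satisfies the regular condition. Its first defect has $u=C_t$ for some $t\le N$. So a counter bounded by a polylogarithm of $N$ suffices to find it. Storing such a counter in the state gives the automaton in~(4). Simulating the machine for $N$ steps gives the final claim.
\end{proof}

\end{document}
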